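# A Packing Proof of Consistency for Divergence Estimation Via k-Nearest-Neighbor Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short proof is given that the k-nearest-neighbor (k-NN) divergence estimator of Wang, Kulkarni, and Verdú is asymptotically unbiased and mean-square consistent. The proof holds under the original regularity conditions, and under slightly weaker ones, for every fixed k and any relative growth of the two sample sizes. All questions of integrability are settled by one tail inequality, obtained by comparing volumes of balls. The argument also closes a known gap in the original proof, which earlier work repaired under additional assumptions on the densities.

**Index Terms**—Consistency, divergence, Kullback–Leibler, nearest-neighbor, packing, uniform integrability.

## I. INTRODUCTION

### A. Estimation of Divergence

Let $X$ and $Y$ be independent random vectors in $\mathbb{R}^d$ with densities $p$ and $q$. The quantity to be estimated from samples is

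$$D(p\|q)=\mathbb{E}\left[\log\frac{p(X)}{q(X)}\right]. \tag{1}$$

Wang, Kulkarni, and Verdú [10] proposed an estimator of (1) built from k-NN distances. Their main result [10, Theorems 1 and 2] says that, for fixed $k$, its bias and mean-square error tend to zero under logarithmic moment conditions. The purpose of this paper is to prove that result simply and completely.

### B. Analyses of Nearest Neighbor Methods

The analysis in [10] descends from the work of Kozachenko and Leonenko [5] on entropy. It conditions on a sample point, bounds a conditional moment by splitting an integral into three ranges, and then integrates over the point. Pál, Póczos, and Szepesvári [7] observed that this argument applies the reverse Fatou lemma without justification (see [10, eq. (91)]).

Bulinski and Dimitrov [2] carried the conditional approach through under additional hypotheses. They require power moments of the local maximal functions of the densities and of the reciprocals of their local minimal functions. Zhao and Lai [11] obtained rates of convergence under smoothness and tail assumptions. Section IV gives a pair of densities that satisfies the conditions of [10] and is excluded by both papers.

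For the 1-NN entropy estimator and densities of finite entropy, Devroye and Györfi [3] showed that $L^1$ consistency is equivalent to $\mathbb{E}\log^+\|X\|<\infty$. Their hypotheses are the closest to those used here. Their proof relies on Hardy–Littlewood maximal inequalities and on an Efron–Stein-type inequality with a covering by cones. It does not treat two samples or mean-square error. We know of no earlier complete proof of the two theorems under the hypotheses of [10].

Two of our ingredients are known.

- The first is the deduction of a law of large numbers from a local Poisson limit and uniform integrability, as in Penrose and Yukich [8], [9]. The local limit needed here is essentially the one computed in [10].
- The second is the classical packing bound for sums of powers of nearest-neighbor distances. See Liitiäinen, Lendasse, and Corona [6] for bounds of this type, and [9] for their use together with exchangeability.

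Our contribution is Lemma 2. By a truncation and a change of measure, it turns the packing bound into a two-sample tail inequality valid for all densities. The known ingredients are also proved below.

### C. The k-NN Divergence Estimator

Fix $k\ge1$, and let $n>k$ and $m\ge k$. Let $X_1,\dots,X_n$ have density $p$ and $Y_1,\dots,Y_m$ have density $q$, all independent. Write $\rho_k(i)$ for the $k$th smallest of the distances $\|X_i-X_j\|$, $j\ne i$, and $\nu_k(i)$ for the $k$th smallest of the distances $\|X_i-Y_j\|$. The estimator of [10] is

$$\hat D_{n,m}=\frac dn\sum_{i=1}^n\log\frac{\nu_k(i)}{\rho_k(i)}+\log\frac m{n-1}=\frac1n\sum_{i=1}^n Z_i, \tag{2}$$

where

$$Z_i=\log\big(m\nu_k^d(i)\big)-\log\big((n-1)\rho_k^d(i)\big). \tag{3}$$

The variables $Z_1,\dots,Z_n$ are exchangeable. Their dependence on $n$ and $m$ is suppressed.

Throughout, $\|\cdot\|$ is any fixed norm, $B(x,r)$ is the open ball, and $c$ is the volume of $B(0,1)$. Logarithms are natural, and $\log^+t=\max\{\log t,0\}$. A limit as $n,m\to\infty$ is taken along an arbitrary sequence with $\min\{n,m\}\to\infty$.

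### D. Paper Organization

Section II states the two theorems and explains the method. Section III examines two extensions suggested in [10], and Section IV contains the example. Neither is needed for the proofs, which are given in full in the Appendix.

## II. ANALYSIS

We first recall the hypotheses of [10].

*Definition 1:* Let $X'$ be an independent copy of $X$. The pair $(p,q)$ is *$\mu$-regular* if, for some $\eta>\mu$, the four variables

$$\log p(X),\quad \log q(X),\quad \log\|X-X'\|,\quad \log\|X-Y\| \tag{4}$$

have finite absolute moments of order $\eta$.

We will use only the weaker condition

$$\mathbb{E}\Big[|\log p(X)|^\mu+|\log q(X)|^\mu+(\log^+\|X\|)^\mu+(\log^+\|Y\|)^\mu\Big]<\infty. \tag{5}$$

To see that $\mu$-regularity implies (5), use Fubini's theorem to find a point $y$ with $\mathbb{E}\big|\log\|X-y\|\big|^\eta<\infty$, and note that

$$\log^+\|X\|\le\log2+\log^+\|y\|+\log^+\|X-y\|.$$

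The same reasoning applies to $Y$. For $\mu\ge1$, condition (5) implies that $q(X)>0$ almost surely and that $D(p\|q)$ is finite.

*Theorem 1:* If $(p,q)$ is 1-regular, or more generally if (5) holds with $\mu=1$, then

$$\lim_{n,m\to\infty}\mathbb{E}\big[\hat D_{n,m}\big]=D(p\|q). \tag{6}$$

*Theorem 2:* If $(p,q)$ is 2-regular, or more generally if (5) holds with $\mu=2$, then

$$\lim_{n,m\to\infty}\mathbb{E}\Big[\big(\hat D_{n,m}-D(p\|q)\big)^2\Big]=0. \tag{7}$$

The densities need not be continuous or bounded.

The pair $(Z_1,Z_2)$ converges in distribution to two independent variables with mean $D(p\|q)$ (Lemma 3). Both theorems therefore reduce to the uniform integrability of $|Z_1|^\mu$. Conditioning on $X_1=x$ makes this hard, because one must then control the $q$-mass of balls of all radii around $x$.

We average over $x$ instead. If $\nu_k(1)$ is unusually small, then $X_1$ lies in a union of $m$ balls of small total volume. For large values, we restrict attention to the set where $p\le T^2q$, with $T$ a truncation level. There $X_1$ can be replaced by one more sample from $q$ at the cost of a factor $T^2$. The $m+1$ points are then exchangeable, and a packing bound limits how many of them can be far from their neighbors.

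This one estimate (Lemma 2) serves for both terms of (3) and for both theorems. It replaces the conditional moment bounds of [2], [10] and the maximal function estimates of [2], [3]. No separate variance inequality is needed, and no Gamma integral has to be evaluated.

## III. SCOPE OF THE RESULTS

### A. Choice of k

A generalized estimator with a separate choice of ranks at each sample point is also considered in [10]:

$$\tilde D_{n,m}=\frac1n\sum_{i=1}^n\left[\log\frac{m\,\nu_{k_i}^d(i)}{(n-1)\rho_{\ell_i}^d(i)}-\psi(k_i)+\psi(\ell_i)\right], \tag{8}$$

where $\psi$ is the Digamma function. If the ranks $k_i,\ell_i$ are nonrandom and uniformly bounded, Theorems 1 and 2 hold for (8) by the same proof. In Lemma 3, the Gamma variables $G_i,H_i$ now have shapes $k_i,\ell_i$, and the correction terms remove $\mathbb{E}\log G_i=\psi(k_i)$ and $\mathbb{E}\log H_i=\psi(\ell_i)$. Only finitely many combinations of ranks occur, so the means and cross moments converge uniformly in the indices.

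Theorems 3 and 4 of [10] allow arbitrary bounded ranks that depend on the data. In that generality the conclusion fails. Take $\ell_i=1$, and let $k_i=2$ if $\nu_2^d(i)>e\,\nu_1^d(i)$ and $k_i=1$ otherwise. Since $\psi(2)-\psi(1)=1$,

$$\tilde D_{n,m}=\hat D_{n,m}+\frac1n\sum_{i=1}^n\left(\log\frac{\nu_2^d(i)}{\nu_1^d(i)}-1\right)^+,$$

where $\hat D_{n,m}$ is computed with $k=1$. Given $X_1=x$ and $\nu_2(1)=r$, the nearest neighbor has density proportional to $q$ on $B(x,r)$. As $\nu_2(1)\to0$, it follows from (10) below that $\nu_1^d(1)/\nu_2^d(1)$ converges in distribution to a variable $U$ uniform on $(0,1)$. Theorem 1 and Fatou's lemma then give, for every 1-regular pair,

$$\liminf_{n,m\to\infty}\mathbb{E}\big[\tilde D_{n,m}\big]-D(p\|q)\ge\mathbb{E}\big[(-\log U-1)^+\big]=e^{-1}.$$

### B. Dependence Between the Samples

The estimator is defined in [10] for independent samples, but a remark there says that asymptotic unbiasedness does not need this independence. Some restriction is necessary, since $Y_i=X_i$ and $k=1$ give $\hat D_{n,m}=-\infty$. The computation in [10, eqs. (49), (50)] uses the independence of each single $X_i$ from $(Y_1,\dots,Y_m)$. Theorem 1 holds for i.i.d. samples under this weaker assumption too, because $\mathbb{E}[\hat D_{n,m}]$ depends only on the separate laws of the two terms in (3).

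## IV. AN EXAMPLE

On the real line, let

$$p(x)=q(x)=\frac{2}{(e+|x|)\log^5(e+|x|)}. \tag{9}$$

The variable $L=\log(e+|X|)$ has density $4t^{-5}$ on $(1,\infty)$, so $\mathbb{E}L^3<\infty$. Hence $\log p(X)=\log2-L-5\log L$ and $\log^+|X-Y|$ have finite third absolute moments. So does the negative part of $\log|X-Y|$, because $q$ is bounded. Thus the pair is 2-regular.

The theorems of [2] require, for some $\varepsilon,R>0$, that $\int m_q(x,R)^{-\varepsilon}p(x)\,dx<\infty$, where $m_q(x,R)$ is the infimum over $r\le R$ of the average of $q$ on $B(x,r)$. Here $m_q(x,R)\le p(x)$ and $\int p^{1-\varepsilon}=\infty$ for every $\varepsilon>0$, so that condition fails. The assumptions of [11] also fail, since $|X|$ has no finite moment of positive order.

## APPENDIX

### A. Auxiliary Results

Besides elementary properties of convergence in distribution, we use two textbook facts.

The first is Lebesgue's differentiation theorem [4, Sec. 3.4]: if $f$ is integrable on $\mathbb{R}^d$, then for almost every $x$,

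$$\lim_{r\to0}\frac1{cr^d}\int_{B(x,r)}f(y)\,dy=f(x). \tag{10}$$

The second is that if a uniformly integrable sequence converges in distribution, then its expectations converge to the expectation of the limit [1, Theorem 3.5].

*Lemma 1:* Let $y_0,\dots,y_m\in\mathbb{R}^d$ with $m\ge k$, and let $r_i$ be the $k$th smallest of the distances $\|y_i-y_j\|$, $j\ne i$. For every $T>0$,

$$\sum_{i=0}^m r_i^d\,\mathbf 1\{\|y_i\|\le T,\ r_i\le2T\}\le k(4T)^d. \tag{11}$$

*Proof:* Suppose that $k+1$ of the balls $B(y_i,r_i/2)$ share a point, and let $i$ index the largest of them. Each of the other $k$ centers satisfies $\|y_i-y_j\|<(r_i+r_j)/2\le r_i$, which contradicts the definition of $r_i$. So every point lies in at most $k$ of the balls. Those counted in (11) are contained in $B(0,2T)$, so their volumes $c(r_i/2)^d$ sum to at most $kc(2T)^d$. □

*Lemma 2:* Let $p,q$ be any densities. Let $X\sim p$ and $Y_1,Y_2,\ldots\sim q$ be independent. For $m\ge k$, let $\nu(x)$ be the distance from $x$ to its $k$th nearest neighbor among $Y_1,\dots,Y_m$, and put

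$$\phi_m=\log\big(m\nu^d(X)\big),\qquad W=\max\Big\{1,\ p(X),\ \frac1{q(X)},\ \|X\|,\ \|Y_1\|,\dots,\|Y_k\|\Big\}.$$

Then, for all $T\ge1$,

$$\mathbb{P}\big[|\phi_m|>(d+3)\log T\big]\le\mathbb{P}[W>T]+\frac{c+4^dk}{T}. \tag{12}$$

Consequently, if (5) holds for some $\mu\ge1$, then $\{|\phi_m|^\mu\}_{m\ge k}$ and $\{|Z_1|^\mu\}_{n>k,\,m\ge k}$ are uniformly integrable.

*Proof:* We bound the two tails of $\phi_m$ on the event $\{W\le T\}$.

*Step 1 (small distances):* If $\phi_m<-(d+3)\log T$, then $m\nu^d(X)<T^{-2}$. So $X$ lies in one of the $m$ balls $B(Y_j,(mT^2)^{-1/d})$, whose total volume is $c/T^2$. On $\{W\le T\}$ we also have $p(X)\le T$. Integrating over $X$ with the $Y_j$ fixed gives

$$\mathbb{P}\big[\phi_m<-(d+3)\log T,\ W\le T\big]\le c/T. \tag{13}$$

*Step 2 (large distances):* On $\{W\le T\}$ we have

$$\|X\|\le T,\qquad \nu(X)\le\max_{j\le k}\|X-Y_j\|\le2T,\qquad p(X)\le T^2q(X).$$

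Let $Y_0\sim q$ be independent of the other variables. Then

$$\begin{aligned}
\mathbb{E}\big[m\nu^d(X)\mathbf 1\{W\le T\}\big]
&\le\mathbb{E}\int m\nu^d(x)\,\mathbf 1\{\|x\|\le T,\ \nu(x)\le2T\}\,T^2q(x)\,dx\\
&=T^2m\,\mathbb{E}\big[\nu^d(Y_0)\mathbf 1\{\|Y_0\|\le T,\ \nu(Y_0)\le2T\}\big]\\
&\le T^2k(4T)^d.
\end{aligned}$$

The last line is Lemma 1 applied to $Y_0,\dots,Y_m$: by exchangeability, each of the $m+1$ terms in (11) has the expectation that appears in the middle line. Markov's inequality at level $T^{d+3}$ gives

$$\mathbb{P}\big[\phi_m>(d+3)\log T,\ W\le T\big]\le4^dk/T. \tag{14}$$

Together, (13) and (14) prove (12).

*Step 3 (uniform integrability):* Put $V=|\phi_m|/(d+3)$ and take $T=e^t$ in (12). For $a\ge0$,

$$\mathbb{E}\big[(V^\mu-a^\mu)^+\big]\le\int_a^\infty\mu t^{\mu-1}\Big(\mathbb{P}[\log W>t]+(c+4^dk)e^{-t}\Big)dt.$$

The right side does not depend on $m$. It tends to zero as $a\to\infty$, because (5) gives $\mathbb{E}(\log W)^\mu<\infty$. Hence $\{|\phi_m|^\mu\}$ is uniformly integrable.

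This handles the first term of $Z_1$ in (3). The second term is $\phi_{n-1}$ for the pair $(p,p)$, with $X_2,\dots,X_n$ in the role of the $Y_j$. That pair also satisfies (5), so the claim for $Z_1$ follows. □

*Lemma 3:* Assume that $q(X)>0$ almost surely. Let $G_1,G_2,H_1,H_2$ be Gamma variables with shape $k$ and scale 1, independent of each other and of the samples. As $n,m\to\infty$, the pair $(Z_1,Z_2)$ converges in distribution to the i.i.d. pair

$$Z_i^*=\log\frac{p(X_i)}{q(X_i)}+\log G_i-\log H_i,\qquad i=1,2. \tag{15}$$

*Proof:* Condition on $X_1=x_1$ and $X_2=x_2$. Outside an event of probability zero, $x_1\ne x_2$, and at both points the densities $p$ and $q$ are positive and satisfy (10).

Fix $u_1,u_2>0$ and define $r_i$ by $mc\,q(x_i)r_i^d=u_i$. Let $a_i$ be the $q$-mass of $B(x_i,r_i)$, and let $N_i$ count the $Y_j$ in that ball. By (10), $ma_i\to u_i$. For large $m$ the two balls are disjoint, so for $s_1,s_2\in[0,1]$,

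$$\mathbb{E}\big[s_1^{N_1}s_2^{N_2}\big]=\big(1+a_1(s_1-1)+a_2(s_2-1)\big)^m\to e^{u_1(s_1-1)+u_2(s_2-1)}.$$

Thus $N_1,N_2$ converge jointly to independent Poisson variables with means $u_1,u_2$. Now $\nu_k(i)<r_i$ if and only if $N_i\ge k$, and a Poisson variable with mean $u$ is at least $k$ with probability $\mathbb{P}[G_1<u]$. Hence, in distribution,

$$\big(mc\,q(x_i)\nu_k^d(i)\big)_{i=1,2}\to(G_1,G_2). \tag{16}$$

The same computation applies to $X_3,\dots,X_n$, since $(n-2)/(n-1)\to1$ and the ball around each $x_i$ eventually excludes the other point. It gives

$$\big((n-1)c\,p(x_i)\rho_k^d(i)\big)_{i=1,2}\to(H_1,H_2). \tag{17}$$

The left sides of (16) and (17) are conditionally independent, so they converge jointly. The logarithm of the ratio of their $i$th coordinates is $Z_i-\log(p(x_i)/q(x_i))$. This proves the lemma conditionally on $(X_1,X_2)$. The conditioning is removed by dominated convergence, applied to the conditional expectation of any bounded continuous function of $(Z_1,Z_2)$. □

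### B. Proof of Theorem 1

The variables $\log G_1$ and $\log H_1$ are integrable and have the same law, so $\mathbb{E}Z_1^*=D(p\|q)$. By Lemma 2, $Z_1$ is uniformly integrable, and by Lemma 3 it converges in distribution to $Z_1^*$. Therefore

$$\mathbb{E}\big[\hat D_{n,m}\big]=\mathbb{E}Z_1\to\mathbb{E}Z_1^*=D(p\|q).\qquad\square$$

### C. Proof of Theorem 2

Write $D=D(p\|q)$. By exchangeability,

$$\mathbb{E}\big[(\hat D_{n,m}-D)^2\big]=\frac1n\,\mathbb{E}\big[(Z_1-D)^2\big]+\frac{n-1}n\,\mathbb{E}\big[(Z_1-D)(Z_2-D)\big]. \tag{18}$$

By Lemma 2, $(Z_1-D)^2$ is uniformly integrable. Its expectation is therefore bounded, and the first term of (18) tends to zero. The product $(Z_1-D)(Z_2-D)$ is also uniformly integrable, since its absolute value is at most $(Z_1-D)^2+(Z_2-D)^2$. By Lemma 3, its expectation converges to

$$\mathbb{E}\big[(Z_1^*-D)(Z_2^*-D)\big]=\big(\mathbb{E}Z_1^*-D\big)^2=0.\qquad\square$$
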